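# Multiscale double-smoothing: near-minimax estimation on every design in $O(n\log n)$ operations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Edge effect; Finiteness principle; Local polynomial regression; Minimax efficiency; Nonparametric regression; Sparse design

## Abstract

Double-smoothing passes the slopes of local fits, as well as their intercepts, to a second round of smoothing. Its purpose is to reduce bias without losing stability where data are sparse. We show that a multiscale form of this idea is nearly optimal on every finite design. Suppose that the regression function of $d$ predictors lies in a Hölder ball with known exponent $s>1$ and known radius, and that the error variances are known. We construct a linear smoother that needs $O(n\log n)$ operations on exact real numbers once, and $O(\log n)$ more for each target point. If $s$ is not an integer, or if $d=1$, its maximum mean square error at every point is at most $1+\varepsilon$ times the exact finite-sample minimax linear risk, for any prescribed $\varepsilon>0$. With normal errors it is then within a factor $1.25(1+\varepsilon)$ of the minimax risk among all estimators. For integer $s$ and $d\ge2$, the factor $1+\varepsilon$ is replaced by a constant depending only on $d$ and $s$. Nothing is assumed about a design density, the spacing of the observations, or the distance to a boundary. The constants in the operation counts depend only on $d$, $s$ and $\varepsilon$, but they are very large.

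## 1. Introduction

Local polynomial regression is popular because it is quick to compute and asymptotically efficient on regular designs (Fan, 1993; Fan and Gijbels, 1996). Its main weakness is the sparse data problem. Raising the degree reduces the bias, but it also makes the local design matrix more likely to be nearly singular. He and Huang (2009), extending Choi and Hall (1998), responded by fitting only lines and then averaging, at the target point, the lines fitted at neighboring points. Their double-smoothing estimator has bias of order $h^4$ in the interior of a smooth design, where $h$ is the bandwidth. The gain in order is lost at the boundary, and the asymptotic theory does not say how much of the available accuracy is recovered when the data really are sparse.

That question has an exact benchmark. For each design and target point there is a smallest maximum mean square error among all linear smoothers. Weights that attain it can be found by convex optimization (Donoho, 1994), but the program involves the whole design and changes with the target. It is natural to ask whether the benchmark can be reached by the economical plan of double-smoothing: summarize the data once, and combine a few stored summaries at each target.

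In this paper we show that it can. For a Hölder ball with known exponent $s>1$ and radius, and known error variances, we construct the multiscale double-smoothing estimator. Its first step takes $O(n\log n)$ real operations and its second takes $O(\log n)$ per target. By Theorems 2 and 3, it is within a factor $1+\varepsilon$ of the benchmark on every design and at every point, provided that $s$ is not an integer or $d=1$. In the remaining case it is within a constant factor. The estimator shares with that of He and Huang the use of all coefficients of local fits at points other than their own, although its weights are not kernel weights. The main ingredient is Theorem 1, which says that the minimax linear risk is determined, up to the same factors, by finitely many piecewise polynomial models on shifted grids. The number of grids does not depend on the design. The constants are too large for the construction to be used as it stands.

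Section 2 defines the benchmark and reviews earlier work. Section 3 gives the estimator and its main properties, and Section 4 treats one predictor and boundary points. An example is given in Section 5 and a discussion in Section 6. The proofs are in the appendices.

## 2. Local regression and minimax linear smoothing

Consider the model

$$Y_i=m(X_i)+\sigma_i\xi_i,\qquad i=1,\dots,n,\quad n\ge2. \tag{1}$$

The points $X_i\in[0,1]^d$ are fixed or conditioned on, the $\sigma_i>0$ are known, and the $\xi_i$ are uncorrelated with mean 0 and variance 1. Replicates can be replaced by their precision-weighted mean, so we take the $X_i$ to be distinct.

Write $s=p+\gamma$, where $p\ge1$ is an integer and $0<\gamma\le1$. For $F\in C^p(\mathbb R^d)$ let

$$[F]=\max_{|\alpha|=p}\ \sup_{x\ne y}\frac{|\partial^\alpha F(x)-\partial^\alpha F(y)|}{|x-y|^\gamma}.$$

We assume $[m]\le L$ with $L$ known. After dividing the responses by $L$, we may take $L=1$. Let $\mathcal P$ be the space of polynomials of degree at most $p$, and let $D$ be its dimension.

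At a target $t\in[0,1]^d$, a linear smoother $\sum_iw_iY_i$ has maximum bias and variance

$$B(w)=\sup_{[m]\le1}\Big|\sum_iw_im(X_i)-m(t)\Big|,\qquad V(w)=\sum_i\sigma_i^2w_i^2.$$

The minimax linear risk is

$$R(t)=\inf_w\{B(w)^2+V(w)\}. \tag{2}$$

It is finite exactly when some weights reproduce $\mathcal P$ at $t$. Otherwise a member of $\mathcal P$ vanishes on the design but not at $t$, and every estimator has infinite maximum risk. We therefore consider only targets with $R(t)<\infty$. For independent normal errors, the minimax risk among all estimators is at least $R(t)/1.25$ (Donoho, 1994).

Sacks and Ylvisaker (1978) solved the analogue of (2) in which only the Taylor remainder at the target is bounded. That class changes with $t$, and it does not exploit smoothness between neighboring observations. Armstrong and Kolesár (2018) and Imbens and Wager (2019) obtain optimal weights by solving an optimization problem for the given target. Remedies for sparse designs include ridging (Seifert and Gasser, 1996) and interpolation (Hall and Turlach, 1997). Optimal local rates are known for certain degenerate univariate designs (Gaïffas, 2005; Schmidt-Hieber and Zamolodtchikov, 2022). Wang et al. (2018) compute local polynomial estimates with box kernels in near-linear time.

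The closest algorithmic results concern deterministic data. Fefferman and Klartag (2009) fit a smooth function within prescribed tolerances, with norm optimal up to a constant, using $O(n\log n)$ operations and $O(\log n)$ per query. Fefferman (2009, 2012) obtains the factor $1+\varepsilon$ when all derivatives are given, and for $C^2$ interpolation in the plane. These methods do not average out random errors. We know of no earlier near-linear method that attains (2) on all designs within a factor $1+\varepsilon$, or, for $d\ge2$, within a constant factor.

Several of our tools come from elsewhere. We use the finiteness principle of Fefferman (2005), which developed from work of Brudnyi and Shvartsman. Shifted grids are used as in Arora (1998) and Chan (1998), and averaging over them to restore smoothness goes back to Garnett and Jones (1982). Smoothing by two sweeps of a tree appears in Chou et al. (1994). The tree contraction follows Frederickson (1985). For the approximation of convex sets by small polytopes, see Agarwal et al. (2004) and, in a related problem, Fefferman and Guillen Pegueroles (2019).

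## 3. The multiscale double-smoothing estimator

### 3.1. Grids and a bound for the bias

Let $J_xF\in\mathcal P$ be the Taylor polynomial of $F$ at $x$. For $P\in\mathcal P$ put

$$|P|_{x,r}=\max_{|\alpha|\le p}r^{|\alpha|-s}|\partial^\alpha P(x)|.$$

Except in Appendix B, $C$, $c_0$ and $c_1$ denote constants depending only on $d$ and $s$. If $|x-y|\le\sqrt d\,r$ and $r\le r'$, then

$$\begin{gathered}|J_yF-J_xF|_{x,r}\le c_0[F],\qquad |P|_{y,r}\le C|P|_{x,r},\\ (r/r')^s|P|_{x,r}\le|P|_{x,r'}\le(r/r')^\gamma|P|_{x,r}.\end{gathered} \tag{3}$$

Let $M+1\ge4$ be a power of two, and put $\Lambda=(M+1)^M$. A grid is indexed by a pair of integers $\tau=(\tau_1,\tau_2)$ with $1\le\tau_1<M$ and $0\le\tau_2<M$. Its *cells* are

$$\ell\{z+(\tau_1/M)\mathbf 1+[0,1)^d\},\qquad z\in\mathbb Z^d,\quad \ell=(M+1)^{\tau_2}\Lambda^j,\quad j\in\mathbb Z.$$

Since $\Lambda\equiv1\pmod M$, each cell is the union of $\Lambda^d$ cells of the next size, called its *children*. Some cell contains $[0,1]^d$. We write $x_Q$ and $\ell_Q$ for the center and side of a cell $Q$.

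Let $\mathcal K_Q$ be the set of families of polynomials $(U_{Q'})$, indexed by the children of $Q$, for which there is a function $H_Q$ with

$$[H_Q]\le1,\qquad J_{x_Q}H_Q=0,\qquad |U_{Q'}-J_{x_{Q'}}H_Q|_{x_{Q'},\ell_{Q'}}\le c_0\ \text{ for every child }Q'. \tag{4}$$

This set is convex and symmetric, has nonempty interior, and is compact by the Arzelà–Ascoli theorem. Hence

$$N_Q\big((u_{Q'})\big)=\max_{(U_{Q'})\in\mathcal K_Q}\sum_{Q'}u_{Q'}(U_{Q'})$$

is a norm on families of linear functionals on $\mathcal P$. Up to translation and dilation it is the same norm for every cell.

For weights $w$ and a scalar $a$, let $\lambda(F)=\sum_iw_iF(X_i)-aF(t)$. Call $(a,w)$ *balanced* if $\lambda$ vanishes on $\mathcal P$. For a set $A$, let $\lambda_A$ be the functional on $\mathcal P$ obtained by keeping only the terms whose points lie in $A$. A cell is *branching* if at least two of its children meet $\mathcal X=\{X_1,\dots,X_n,t\}$. Define

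$$B_\tau(\lambda)=\sum_{Q\text{ branching}}N_Q\big((\lambda_{Q'})\big),\qquad R_\tau(t)=\min_{(1,w)\text{ balanced}}\{B_\tau(\lambda)^2+V(w)\}. \tag{5}$$

We show in Appendix A that $B_\tau(\lambda)$ bounds $|\lambda(m)|$ whenever $[m]\le1$ and $(a,w)$ is balanced. A single grid can give a very poor bound, because it may separate two close observations whose difference measures a slope. The best of the $M(M-1)$ grids, however, is always good.

**Theorem 1.** *Let $d\ge1$, $s>1$ and $\varepsilon>0$. There is $M=M(d,s,\varepsilon)$ such that, for every design, all positive $\sigma_i$ and every $t\in[0,1]^d$ with $R(t)<\infty$,*

$$R(t)\le\min_\tau R_\tau(t)\le\begin{cases}(1+\varepsilon)R(t),&\text{if $s$ is not an integer},\\ C(d,s)R(t),&\text{if $s$ is an integer}.\end{cases}$$

### 3.2. The two steps

For each grid, the design points and the cells that are branching for them form a tree under inclusion. Removing an edge splits this tree into two branches. The estimator is built as follows, with the exact rules given in Appendix B.

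1. For each branch, store a table of $O(\log n)$ linear statistics of its responses. Each statistic estimates a combination of the coefficients of a local polynomial, and comes with bounds for its bias and variance. Tables for large sets are obtained by pooling tables for smaller sets.
2. At a target $t$, pool the tables of the branches adjacent to $t$. Among the resulting estimates of $m(t)$, over all grids, select the one with the smallest bound for the mean square error.

Each table covers a range of trade-offs between bias and variance. This is needed because a local slope that will later be averaged with many others should be undersmoothed: averaging reduces its variance but not its bias.

### 3.3. Main properties

We count operations on exact real numbers. Arithmetic, comparisons, powers, logarithms, integer parts, and finding the first binary digit at which two numbers differ each have unit cost. The last convention is customary for compressed quadtrees (Har-Peled, 2011, Chapter 2). A finite table of constants depending only on $d$, $s$ and $\varepsilon$ is regarded as part of the algorithm.

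**Theorem 2.** *Fix $d\ge1$, $s>1$ and $\varepsilon>0$, and assume model (1) with known $\sigma_i$. The first step takes $O(n\log n)$ operations. For any $t\in[0,1]^d$ with $R(t)<\infty$, the second step takes $O(\log n)$ operations and returns a linear estimate $\widehat m(t)$ and numbers $\widehat B(t)$, $\widehat V(t)$, the last two not depending on the responses, such that*

$$\sup_{[m]\le1}|\operatorname{bias}\{\widehat m(t)\}|\le\widehat B(t),\qquad \operatorname{var}\{\widehat m(t)\}\le\widehat V(t),$$

*and*

$$\widehat B(t)^2+\widehat V(t)\le\begin{cases}(1+\varepsilon)R(t),&\text{if $s$ is not an integer},\\ C(d,s)R(t),&\text{if $s$ is an integer}.\end{cases} \tag{6}$$

*The constants in the operation counts depend only on $d$, $s$ and $\varepsilon$.*

In particular, the cost does not depend on how close together the observations are, or on the signal-to-noise ratio.

For noninteger $s$, the maximum risk at each point is at most $1+\varepsilon$ times that of any linear competitor. This includes local polynomial, ridged, spline and double-smoothing estimators, even when their tuning is chosen separately for each design and target. With independent normal errors, the maximum risk is at most $1.25(1+\varepsilon)$ times that of any estimator.

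## 4. One predictor and boundary points

The setting of He and Huang (2009) is $d=1$ and $s=4$. With one predictor and integer $s$ no grid is needed. List the points of $\mathcal X$ as $x_1<x_2<\cdots$. For balanced $(a,w)$, Taylor's formula about the largest point, with integral remainder, gives

$$\sup_{[m]\le1}|\lambda(m)|=\sum_j N_{[x_j,x_{j+1}]}\big(\lambda_{(-\infty,x_j]}\big),\qquad N_I(u)=\frac1{p!}\int_I\big|u\{(\cdot-y)^p\}\big|\,dy. \tag{7}$$

This exact expression has the same form as (5), with a path in place of a tree, and the same two steps apply.

**Theorem 3.** *If $d=1$ and $s\ge2$ is an integer, the estimator based on (7) satisfies Theorem 2 with $(1+\varepsilon)R(t)$ on the right side of (6).*

No separate treatment of the edge is required. For $s=4$, on any design and at any point, the maximum risk is at most $1+\varepsilon$ times that of the best local cubic fit. If the design density is continuous and positive on $[0,1]$ and the variances are bounded, the conditional risk is therefore $O_p(n^{-8/9})$ at each fixed point, including the endpoints. Within a gap in the data, the estimator attains whatever accuracy is possible for a linear smoother, up to the same factor.

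## 5. An example

The following design shows why slopes fitted elsewhere have to be pooled. Take $d=2$, $s=2$ and $L=2$. For $N\ge3$, let $r=N^{-1/2}$ and $x_j=jr/N$, $0\le j<N$. Observe $Y_j^-$ at $(x_j,x_j^2)$ and $Y_j^+$ at $(x_j,x_j^2+\eta)$, all with standard deviation $\eta$. The target is $t=(0,r)$.

For $\eta\le1/N$, the estimate

$$Y_0^-+\frac rN\sum_j\frac{Y_j^+-Y_j^-}{\eta}$$

has maximum bias $O(r^2)$ and variance $O(\eta^2+r^2/N)$. Hence $R(t)=O(N^{-2})$, and the estimator of Theorem 2 has risk of that order or less.

Now take a local linear estimator with arbitrary nonnegative weights in its least squares criterion. Suppose that its maximum risk is below $r^2/4$, and denote its coefficients by $w_j^\pm$. Testing it on bumps in the first coordinate shows that $|w_j^++w_j^-|$ is bounded by a number depending only on $N$. Testing it on $m(x,y)=y-x^2$ gives $\eta\sum_jw_j^+\ge r/2$.

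The coefficients are nonnegative multiples of the values of one affine function. For small $\eta$, no line meets three of the segments joining the pairs. Thus $|w_j^+|\le|w_j^++w_j^-|$ for all but at most two indices. If $\eta$ is small enough, the remaining indices satisfy $\eta\sum|w_j^+|\ge r/4$, so the variance is at least $r^2/32$.

Every local linear fit therefore has maximum risk at least $1/(32N)$. Its minimax efficiency on this design is $O(1/n)$.

## 6. Discussion

Reusing all the information in local fits was proposed as a way to reduce bias while avoiding the sparse data problem. Theorems 2 and 3 show that, when this is done across scales, it gives near-minimax risk on every design at nearly linear cost.

There are three main limitations. First, the smoothness, the radius and the variances are taken as known. Second, the constants in the operation counts are very large, and we have not implemented the method. Third, for integer $s$ and $d\ge2$ we prove only a constant factor. Our argument for the factor $1+\varepsilon$ sums the bound (A.1) below over all scales, and that sum diverges when $\gamma=1$. We do not know whether the factor $1+\varepsilon$ can be attained at the same cost in this case.

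## Appendix A. Proof of Theorem 1

We use two published extension theorems.

**(W)** (Whitney's theorem; Stein, 1970, Chapter VI.) Let $S$ be finite, and let $P_x\in\mathcal P$, $x\in S$, satisfy $|P_x-P_y|_{x,|x-y|}\le A$ for all $x\ne y$. Then some $F$ has $[F]\le CA$ and $J_xF=P_x$ on $S$.

**(F)** (Fefferman, 2005.) There is $k=k(d,s)$ with the following property. Let $f$ and $\omega\ge0$ be functions on a finite set $\mathcal X$. Suppose that for each $S\subset\mathcal X$ with at most $k$ points, some $F^S$ has $[F^S]\le A$ and $|F^S-f|\le\omega$ on $S$. Then some $F$ has $[F]\le CA$ and $|F-f|\le C\omega$ on $\mathcal X$.

Here $A>0$. Both theorems are usually stated for the norm that also bounds the derivatives of order at most $p$. The forms above follow from the dilation $F\mapsto h^sF(\cdot/h)$. It preserves $[F]$, and as $h\to0$ it sends to zero the derivatives at the origin of the finitely many functions involved. In (F), one then multiplies the functions $F^S$ by a fixed cutoff that equals 1 near the origin.

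The next lemma is the main step. It turns discontinuous functions, most of which look smooth on any given ball, into one smooth function with almost no loss.

**Lemma 1.** *For each $\eta\in(0,1)$ there is $\delta=\delta(d,s,\eta)\in(0,1)$ with the following property. Let $\tau$ be uniform on a finite set. For each $\tau$, let $\rho_\tau\in[0,1]$, let $x\mapsto P_x^\tau\in\mathcal P$ be a measurable map on $\mathbb R^d$ with finitely many values, and put $f_\tau(x)=P_x^\tau(x)$. Call $\tau$ good for a closed ball of radius $r$ if some $H$ satisfies*

$$[H]\le\rho_\tau,\qquad |P_x^\tau-J_xH|_{x,r}\le\delta\quad\text{for all $x$ in the ball}.$$

*Suppose that, for each ball, $\tau$ is good with probability at least $1-\delta$. Then for every finite set $\mathcal X$ there is a function $G$ with*

$$|G-\mathrm Ef_\tau|\le\eta\,(\mathrm Ef_\tau^2)^{1/2}\quad\text{on }\mathcal X.$$

*It satisfies $[G]\le\mathrm E\rho_\tau+\eta$ if $s$ is not an integer, and $[G]\le C$ if $s$ is an integer.*

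**Proof.** Write $D_{xy}F=J_xF-J_yF$. Assume first that $\gamma<1$.

*Step 1: removing the jumps.* Choose a smooth kernel $\varphi$, supported in the unit ball, with $\varphi*P=P$ for all $P\in\mathcal P$. For $j\in\mathbb Z$ put

$$\varphi_j=2^{-jd}\varphi(2^{-j}\cdot),\qquad \psi_j=\varphi_{j-1}-\varphi_j,\qquad \chi_j=\varphi_{j-1}+\varphi_j.$$

Since $\psi_j$ annihilates $\mathcal P$, we have $|\psi_j*H|\le c_12^{js}$ whenever $[H]\le1$.

Let $g=\chi_j*v$, where $|v|\le c_12^{js}$. Then $|\partial^\alpha g|\le C2^{j(s-|\alpha|)}$ for $|\alpha|\le p+1$. For $r=|x-y|>0$ it follows that

$$|D_{xy}g|_{x,r}\le C\min\{(2^j/r)^\gamma,\ (r/2^j)^{1-\gamma}\}. \tag{A.1}$$

Indeed, for $2^j\le r$ we bound $J_xg$ and $J_yg$ separately, and for $2^j>r$ we use Taylor's formula with derivatives of order $p+1$.

Let $v_j^\tau$ be $\psi_j*f_\tau$ clipped to the interval $[-c_12^{js},c_12^{js}]$, and set

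$$g_j^\tau=\chi_j*v_j^\tau,\qquad G_\tau=\sum_{j\in\mathbb Z}(g_j^\tau-J_0g_j^\tau).$$

On bounded sets, the $C^p$ norms of the terms are $O(2^{j\gamma})$ as $j\to-\infty$ and $O(2^{-j(1-\gamma)})$ as $j\to\infty$. So the series converges, $D_{xy}G_\tau=\sum_jD_{xy}g_j^\tau$, and (A.1) gives $[G_\tau]\le C$.

For $[H]\le1$ we also have

$$D_{xy}H=\sum_jD_{xy}(\chi_j*\psi_j*H). \tag{A.2}$$

To see this, note that $\chi_j*\psi_j=\varphi_{j-1}*\varphi_{j-1}-\varphi_j*\varphi_j$, so the sum telescopes. As $j\to-\infty$, the function $\varphi_j*\varphi_j*H$ tends to $H$ in $C^p$ on bounded sets. As $j\to\infty$, its derivatives of order $p+1$ are $O(2^{-j(1-\gamma)})$.

*Step 2: comparison at two points.* Fix $K\ge1$ and $x\ne y$, and let $r=|x-y|$. Suppose that $\tau$ is good for the ball with center $x$ and radius $4Kr$, with associated function $H$. Then $|f_\tau-H|\le\delta(4Kr)^s$ on that ball.

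Consider $j$ with $r/K\le2^j\le Kr$. Clipping is a contraction and leaves $\psi_j*H$ unchanged. Hence $|v_j^\tau-\psi_j*H|\le C\delta(Kr)^s$ within distance $2^j$ of $x$ or $y$, and so

$$|D_{xy}(g_j^\tau-\chi_j*\psi_j*H)|_{x,r}\le C\delta K^{s+p}.$$

There are at most $3K$ such $j$. For all other $j$, apply (A.1) to both terms. By (3) we also have $|P_x^\tau-P_y^\tau-D_{xy}H|_{x,r}\le C\delta K^s$. Together with (A.2), these bounds give

$$|D_{xy}(G_\tau-H)|_{x,r}\le\zeta,\qquad |P_x^\tau-P_y^\tau-D_{xy}G_\tau|_{x,r}\le\zeta, \tag{A.3}$$

where $\zeta=C(K^{-\min(\gamma,1-\gamma)}+\delta K^{2s+1})$.

For $|\alpha|=p$, the first inequality in (A.3) yields

$$|\partial^\alpha G_\tau(x)-\partial^\alpha G_\tau(y)|\le(\rho_\tau+\zeta)r^\gamma.$$

When $\tau$ is not good we use $[G_\tau]\le C$. Thus $\overline G=\mathrm EG_\tau$ satisfies

$$[\overline G]\le\mathrm E\rho_\tau+\zeta+C\delta. \tag{A.4}$$

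*Step 3: restoring the values on $\mathcal X$.* Let $S\subset\mathcal X$ have at most $k$ points. Let $\Omega$ be the event that $\tau$ is good for the balls of Step 2 for all ordered pairs in $S$. Then $\Pr(\Omega^c)\le k^2\delta$.

On $\Omega$, apply (W) to the polynomials $P_x^\tau-J_xG_\tau$, using the second inequality in (A.3). We obtain $W_\tau$ with $[W_\tau]\le C\zeta$ and $W_\tau=f_\tau-G_\tau$ on $S$. Put

$$F^S=\mathrm E(1_\Omega W_\tau-1_{\Omega^c}G_\tau).$$

Then $[F^S]\le C(\zeta+\delta)$. On $S$, the Cauchy–Schwarz inequality gives

$$|\mathrm Ef_\tau-\overline G-F^S|=|\mathrm E(1_{\Omega^c}f_\tau)|\le k\sqrt\delta\,(\mathrm Ef_\tau^2)^{1/2}.$$

By (F) there is a function $F$ with $[F]\le C(\zeta+\delta)$ and

$$|\mathrm Ef_\tau-\overline G-F|\le C\sqrt\delta\,(\mathrm Ef_\tau^2)^{1/2}\quad\text{on }\mathcal X.$$

Take $G=\overline G+F$. In view of (A.4), the conclusion follows on choosing first $K$ large and then $\delta$ small.

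If $\gamma=1$, take $G_\tau=0$ and $K=1$. By (3), the second inequality in (A.3) holds with $\zeta=C$. Step 3 then gives the conclusion for small $\delta$. ∎

**Lemma 2.** *Fix a closed ball of radius $r$. For all but a proportion at most $(d+3)/(M-1)$ of the grids, it lies in a cell whose children have side at most $r/M$.*

**Proof.** For given $\tau_2$, let $\ell$ be the smallest side exceeding $2Mr$. In each coordinate, the faces of the cells of side $\ell$ lie at multiples of $\ell/M>2r$, and different values of $\tau_1$ use different multiples. So at most $d$ values of $\tau_1$ have such a face meeting the ball.

The side $\ell/\Lambda$ of the children is at most $2Mr$. It is a power of $M+1$ whose exponent is congruent to $\tau_2$ modulo $M$. The interval $(r/M,2Mr]$ contains at most three powers of $M+1$, so at most three values of $\tau_2$ have $\ell/\Lambda>r/M$. ∎

**Proof of Theorem 1.**

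*The bias bound.* Order the branching cells and the points of $\mathcal X$ by inclusion, and call them vertices. For a vertex $v$, let $y_v$ be its center, or the point itself. Each child $Q'$ of a branching cell $Q$ that meets $\mathcal X$ contains a unique maximal vertex $v(Q')$, and $\lambda_{v(Q')}=\lambda_{Q'}$.

Let $(a,w)$ be balanced and $[m]\le1$. The numbers $\lambda_v(J_{y_v}m)$ sum to $\lambda(m)$ over the points, and the number at the top vertex is zero. Telescoping gives

$$\lambda(m)=\sum_{Q\text{ branching}}\ \sum_{Q'\cap\mathcal X\ne\emptyset}\lambda_{Q'}\big(J_{y_{v(Q')}}m-J_{x_Q}m\big).$$

Take $H_Q=m-J_{x_Q}m$. By (3), the polynomials in the inner sum satisfy (4). For the other children we may put $U_{Q'}=J_{x_{Q'}}H_Q$. Hence

$$|\lambda(m)|\le B_\tau(\lambda), \tag{A.5}$$

and so $R(t)\le R_\tau(t)$.

*Duality for one grid.* Put $R_*=\min_\tau R_\tau(t)$, and fix $\tau$. For balanced $(a,w)$ we have $a=\sum_iw_i$ and, by homogeneity,

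$$|a|\sqrt{R_*}\le\{B_\tau(\lambda)^2+V(w)\}^{1/2}.$$

The right side is a norm of the vector $((\lambda_{Q'}),w)$. By the Hahn–Banach theorem there are numbers $e_i$, a number $\rho_\tau\ge0$, and families $(U_{Q'})\in\rho_\tau\mathcal K_Q$ for the branching cells, such that

$$\rho_\tau^2+\sum_ie_i^2/\sigma_i^2\le1$$

and, for all balanced $(a,w)$,

$$a\sqrt{R_*}=\sum_iw_ie_i-\sum_{Q'}\lambda_{Q'}(U_{Q'}).$$

Let $H_Q$ be the functions given by (4), scaled so that $[H_Q]\le\rho_\tau$. If $Q$ is not branching, put $H_Q=0$ and $U_{Q'}=0$ for its children.

With $f_0(x)=\sum_{Q'\ni x}U_{Q'}(x)$, the last identity reads

$$\sum_iw_i\{e_i-f_0(X_i)\}=a\{\sqrt{R_*}-f_0(t)\}.$$

Since it holds for all balanced pairs, there is a polynomial $U_0\in\mathcal P$ with $U_0(X_i)=e_i-f_0(X_i)$ and $U_0(t)=\sqrt{R_*}-f_0(t)$. Define

$$P_x^\tau=U_0+\sum_{Q'\ni x}U_{Q'},\qquad f_\tau(x)=P_x^\tau(x).$$

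Then

$$f_\tau(t)=\sqrt{R_*},\qquad \rho_\tau^2+\sum_if_\tau(X_i)^2/\sigma_i^2\le1. \tag{A.6}$$

*Local smoothness.* For any cell $Q$, put $H=U_0+\sum_{\widehat Q\supseteq Q}U_{\widehat Q}+H_Q$. Then $[H]\le\rho_\tau$. If $x$ lies in the child $Q'$ of $Q$,

$$P_x^\tau-J_xH=(U_{Q'}-J_xH_Q)+\sum_{x\in Q''\subsetneq Q'}U_{Q''}.$$

By (3) and (4), $|U_{Q'}-J_xH_Q|_{x,\ell_{Q'}}\le C$. They also give $|U_{Q''}|_{x,\Lambda\ell_{Q''}}\le C$, because the function belonging to the parent of $Q''$ has zero Taylor polynomial at the center of that parent. Therefore

$$|P_x^\tau-J_xH|_{x,\ell_{Q'}}\le C+C\sum_{j\ge0}\Lambda^{-j\gamma}\le C,$$

with $C$ independent of $M$. If $\ell_{Q'}\le r/M$, it follows that $|P_x^\tau-J_xH|_{x,r}\le CM^{-\gamma}$ throughout $Q$. By Lemma 2, the hypothesis of Lemma 1 holds once $M$ is large enough in terms of $d$, $s$ and $\eta$.

*Conclusion.* Let $G$ be given by Lemma 1, and put

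$$\|G\|^2=[G]^2+\sum_iG(X_i)^2/\sigma_i^2.$$

We have $G(t)\ge(1-\eta)\sqrt{R_*}$ and $|G(X_i)|\le(1+\eta)\{\mathrm Ef_\tau(X_i)^2\}^{1/2}$. For noninteger $s$, (A.6), Jensen's inequality and the triangle inequality give $\|G\|\le1+2\eta$. For integer $s$, take $\eta=1/2$, so that $\|G\|\le C$.

For any weights with $B(w)<\infty$,

$$G(t)\le B(w)[G]+\sum_iw_iG(X_i)\le\{B(w)^2+V(w)\}^{1/2}\|G\|.$$

Hence $R_*\le(1-\eta)^{-2}\|G\|^2R(t)$. This proves the integer case, and the noninteger case follows by taking $\eta$ small. ∎

## Appendix B. Proofs of Theorems 2 and 3

In this appendix constants may also depend on $\varepsilon$. We may assume that $1/\varepsilon$ is an integer. It suffices to treat one grid and to obtain

$$\widehat B(t)^2+\widehat V(t)\le(1+28\varepsilon)(1+\varepsilon)^4R_\tau(t). \tag{B.1}$$

Theorem 2 then follows from Theorem 1 by selecting the best grid and decreasing $\varepsilon$.

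### B.1. Plans and tables

Choose polyhedral norms with $N_Q\le\widetilde N_Q\le(1+\varepsilon)N_Q$. One choice for the unit cube serves for all cells, and this is the table of constants mentioned in Section 3.3.

Form the tree of points and branching cells, and add a terminal vertex above its top. We use this tree both with and without the target. It has at most $2n+2$ vertices, of degree at most $\Delta=\Lambda^d+1$. Each edge carries a linear functional on $\mathcal P$. Writing $\mathrm{ev}_x$ for evaluation at $x$, we impose the following rules and two-component costs.

- At a design point, the edge carries $w_i\mathrm{ev}_{X_i}$, at cost $(0,\sigma_i^2w_i^2)$.
- At a cell $Q$, the upper edge carries the sum of the functionals on the lower edges. The cost is $(\widetilde N_Q,0)$, evaluated at those functionals, with zero for the empty children.
- At the terminal vertex, the edge carries zero, at no cost.
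- At the target, the edge carries $-a\,\mathrm{ev}_t$ at no cost, added to the contribution of the design point if $t$ is one. We require $a^2\le\sum_i\sigma_i^{-2}$, and regard $a$ as the value on one extra boundary edge.

A *plan* $\pi$ on a connected set $A$ of vertices is a choice of these quantities that obeys the rules at the vertices of $A$. Let $\partial\pi$ be the vector of its values on the boundary edges, $\kappa(\pi)\in\mathbb R_+^2$ its total cost, and $Z(\pi)=\sum_{X_i\in A}w_iY_i$ its statistic.

Plans form a symmetric convex set. The maps $\partial$ and $Z$ are linear, and each component of $\kappa$ is convex and even. Plans on two sets joined by an edge can be joined exactly when they agree on that edge, and their costs and statistics then add.

Inequalities between vectors are componentwise. For $\mu\ge1$ and $\beta\in\mathbb R_+^2$ let

$$T_\mu\beta=\beta+(\mu-1)\frac{\beta_1+\beta_2}2\,\mathbf 1.$$

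These maps are linear and monotone, and $T_\mu T_{\mu'}=T_{\mu\mu'}$. Put $\nu=\varepsilon/(2n+2)$.

A *table for $A$ with loss $\mu$* assigns to each budget $\beta\in[0,1]^2$ a finite list of records $(\partial\pi,Z(\pi))$, closed under change of sign, such that:

(a) every listed plan has cost at most $T_\mu\{\beta+(|A|-1)\nu\mathbf 1\}$;

(b) if a plan $\pi$ has cost at most $\beta$, then $\partial\pi/\mu$ is in the convex hull of the listed boundary values.

Both properties persist if $\mu$ is increased. For a single vertex, the plans of cost at most $\beta$ form a bounded polytope whose extreme points can be listed in constant time. This gives a table with loss 1, evaluated on demand.

**Lemma 3.** *Let $A$ and $A'$ be disjoint connected sets joined by an edge, each with at most $\Delta+1$ boundary edges. Suppose that they have tables with loss $\mu$ and lists of length at most $h$. Let $1/\eta\ge2$ be an integer. Then a table for $A\cup A'$ with loss $\mu e^{6\eta}$ can be built in $C(h/\eta)^C\log n$ operations. It has at most $C\eta^{-2}\log n$ different lists, each of length at most $C\eta^{-C}$.*

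**Proof.**

*Rounding.* Given $\beta$, let $g$ be the least integer power of two that is at least $\max(\beta_1,\beta_2,\nu)$. Round both components of $\beta$ up to multiples of $\eta g$, obtaining $\beta^+\in[0,1]^2$. Then

$$\beta\le\beta^+\le T_{1+4\eta}(\beta+\nu\mathbf 1),$$

and $\beta^+$ takes at most $C\eta^{-2}\log n$ values. The new list will depend only on $\beta^+$.

*Pooling.* For each $\theta\in\{\eta,2\eta,\dots,1\}^2$, give $A$ and $A'$ the budgets

$$\beta_i'=\theta_i\beta_i^+,\qquad \beta_i''=(1-\theta_i+\eta)\beta_i^+,\qquad i=1,2.$$

Consider pairs of convex combinations of the two lists that agree on the common edge. Their coefficients form a polytope defined by nonnegativity and $D+2$ equations. Each extreme point has at most $D+2$ nonzero coefficients, so all of them can be found in $Ch^C$ operations. List the records of the corresponding joined plans, for all $\theta$.

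Since $\beta'+\beta''=(1+\eta)\beta^+\le T_{1+2\eta}\beta^+$, these plans have cost at most

$$T_\mu\{\beta'+\beta''+(|A|+|A'|-2)\nu\mathbf 1\}\le T_{\mu e^{6\eta}}\{\beta+(|A\cup A'|-1)\nu\mathbf 1\}.$$

This proves (a). Conversely, let $\pi$ have cost at most $\beta$. Choose each $\theta_i$ as small as possible so that the restriction of $\pi$ to $A$ has cost at most $\beta'$. Its restriction to $A'$ then has cost at most $\beta''$. By (b) for the two tables, $\partial\pi/\mu$ lies in the convex hull of the new boundary values.

*Thinning.* Let $q$ be the dimension of the span of these values, so that $q\le C$. If $q=0$, keep one record and its negative. Otherwise find, by enumeration, $q$ values spanning a parallelepiped of maximal volume. By Cramer's rule, every listed value has coordinates in $[-1,1]^q$ in this basis.

Keep the records of the basis, one record from each occupied box of a mesh of width $\eta/q$, and the negatives of all these. Each original value is a kept value plus a combination of the basis whose absolute coefficients sum to at most $\eta$. So the old convex hull lies in $1+\eta$ times the new one. This proves (b) and the bound on the length. ∎

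### B.2. The first step

The tree without the target is a compressed quadtree, with $\Lambda$ in place of 2. It is built in $O(n\log n)$ operations by sorting the points in depth-first order, since its branching cells are the smallest common cells of consecutive points (Har-Peled, 2011, Chapter 2).

We contract this tree in stages. At each stage, contract a maximal matching among the edges that have an endpoint of degree at most two. Degrees remain at most $\Delta$. In a tree with $N\ge2$ vertices, more than half have degree at most two. Hence at least $N/4$ edges are eligible, and the matching has at least $N/(4\Delta+4)$ edges. It follows that at most $Cn\vartheta^j$ edges are contracted at stage $j$, where $\vartheta=1-1/(4\Delta+4)$.

Let $1/\eta_0$ be a large integer and put $\eta_j=\eta_0/j^2$. When two sets are merged at stage $j$, build their joint table by Lemma 3 with $\eta=\eta_j$. Since $\sum_j\eta_j\le2\eta_0$, all these tables have loss at most $e^{12\eta_0}$.

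Next, take the stages in reverse order and build tables for the two branches at every edge. Suppose that an edge $e$ joins the sets $A$ and $A'$ at stage $j$. Every other boundary edge of $A$ is contracted at a later stage, so the table of the branch beyond it is already available. The branch on the $A$ side of $e$ is the union of $A$ and those branches. Its table is obtained by at most $\Delta$ applications of Lemma 3 with $\eta=\eta_j$. Treat $A'$ in the same way. By downward induction on $j$, the loss is at most

$$\exp\Big(12\eta_0+6\Delta\sum_{i\ge j}\eta_i\Big)\le e^{12(\Delta+1)\eta_0}.$$

Finally, thin each branch table with $\eta=\eta_0$, as in the proof of Lemma 3. Its lists then have bounded length.

The work at $e$ is at most $CJ^C\log n$, where $J$ is the largest stage among $e$ and the boundary edges of $A\cup A'$. Charge this work to one of those edges that has stage $J$. An edge borders at most two of the sets formed at each earlier stage, so an edge of stage $J$ is charged at most $2J$ times. The total is at most

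$$Cn\log n\sum_{J\ge1}\vartheta^JJ^{C+1}=O(n\log n).$$

### B.3. The second step

If $t$ is a design point, only the rule at that point changes. Otherwise let $Q$ be the smallest cell that contains $t$ and a design point. Either $Q$ is already a vertex and acquires the leaf $t$, or $Q$ is inserted in one edge with $t$ attached. No other vertex changes. The position of $Q$ is found in $O(\log n)$ operations by binary search in depth-first order.

In every case, the new tree consists of at most two new or changed vertices and at most $\Delta$ branches of the old tree. Join their tables by Lemma 3 with $\eta=\eta_0$. This takes $O(\log n)$ operations. The resulting table has loss at most $e^{C\eta_0}$, which is at most $1+\varepsilon$ for a suitable $\eta_0$.

A plan on the whole tree is a balanced pair $(a,w)$, and its only boundary value is $a$. By (a), a record listed for $\beta$ has cost at most

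$$T_{1+\varepsilon}(\beta+\varepsilon\mathbf 1)\le\beta+3\varepsilon\mathbf 1.$$

If $a\ne0$, then (A.5) shows that $Z/a$ has absolute bias and variance at most

$$\widehat B=\frac{\beta_1+3\varepsilon}{|a|},\qquad \widehat V=\frac{\beta_2+3\varepsilon}{a^2}.$$

Among the records with $a\neq0$ for $\beta\in\{\varepsilon,2\varepsilon,\dots,1\}^2$, select one that minimizes $\widehat B^2+\widehat V$, and return $\widehat m(t)=Z/a$. No choice in either step has depended on a value of $Z$. Hence $\widehat m(t)$ is linear in the responses.

It remains to prove (B.1). Define $\widetilde R$ as in (5), with $\widetilde N_Q$ in place of $N_Q$. Then $0<\widetilde R\le(1+\varepsilon)^2R_\tau(t)$. Multiply a minimizing pair by $\widetilde R^{-1/2}$. The result has $a=\widetilde R^{-1/2}$ and cost $\kappa$ with $\kappa_1^2+\kappa_2=1$. It obeys the bound imposed on $a$, by the Cauchy–Schwarz inequality and the identity $a=\sum_iw_i$.

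Choose one of the budgets above with $\kappa\le\beta\le\kappa+\varepsilon\mathbf 1$. By (b), its list contains a record with $|a|\ge\widetilde R^{-1/2}/(1+\varepsilon)$. For that record,

$$\widehat B^2+\widehat V\le\{(\kappa_1+4\varepsilon)^2+\kappa_2+4\varepsilon\}(1+\varepsilon)^2\widetilde R\le(1+28\varepsilon)(1+\varepsilon)^2\widetilde R.$$

This proves (B.1) and Theorem 2. ∎

### B.4. Proof of Theorem 3

Use the path through the ordered points. The edge to the right of $x_j$ carries the functional on the edge to its left plus the contribution of $x_j$, defined as in Section B.1. The functionals before the first point and after the last are zero.

The first cost at $x_j$ is $N_{[x_j,x_{j+1}]}$ of the outgoing functional, and is zero at the last point. The second cost is the variance term, as before. Each $N_I$ is a norm, because the polynomials $(\cdot-y)^p$, $y\in I$, span $\mathcal P$. These norms agree up to translation and dilation, so one polyhedral approximation serves for all intervals.

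The plans at a vertex with a given budget again form a bounded polytope. Inserting $t$ affects only $t$ and its neighbors, and leaves at most two branches of the old path. Sections B.1–B.3 therefore apply with $\Delta=2$, and with (7) in place of (A.5). Since (7) is exact, they give (B.1) with $R(t)$ in place of $R_\tau(t)$. Decreasing $\varepsilon$ completes the proof. ∎
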